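# A Short Proof for Self-Configurable Multi-Agent Networks: One Submodular Inequality for Both Coordination and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the approximation theorem of Xu and Tzoumas for Anaconda, an algorithm by which agents learn their actions and their communication neighborhoods at the same time. The proof covers all three cases of the theorem, with the stated constants and rates, both with high probability and in expectation. It applies one elementary inequality twice: to the objective with a modular part removed, and to the overlap between an agent and its neighbors. It needs no curvature-dependent analysis of the greedy algorithm, and it imports only the regret bounds of the two standard learners that Anaconda runs. It also bypasses an intermediate claim of the original proof, to which we give a counterexample.

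## I. Introduction

Many sensing and monitoring tasks ask a team $\mathcal N$ of agents to solve

$$\max_{a_i\in\mathcal V_i,\ i\in\mathcal N} f(\{a_i\}_{i\in\mathcal N}),\tag{1}$$

where $\mathcal V_i$ is agent $i$'s action set and $f$ is submodular. With limited bandwidth, each agent must also decide which teammates to listen to. Xu and Tzoumas [1] designed Anaconda to learn both decisions. Their main theorem bounds its performance through the curvature $\kappa$ of $f$. The ratio is $1/(1+\kappa)$ on the complete network and $\rho=(1-\kappa)/(1+\kappa-\kappa^2)$ on the empty one. In between, the second bound gains $\rho c$ times the best overlap that the agents can have with their neighbors, where $c=(1-e^{-\kappa})/\kappa$.

The proof in [1] runs through a seven-step chain of estimates that separates the agents playing their optimal action from the rest. It imports four results on submodular functions: [5, Lemma 2.1], [6, Lemma 2.1], [7, Theorem 3], and [8, Eq. (15)]. The third, a curvature-dependent greedy analysis, supplies the factor $c$. However, the function maximized in that step is the overlap, whose curvature can exceed that of $f$, and the step fails (Remark 2).

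The closest later work treats variants of the algorithm. For bandit feedback, [2, Theorem 1] improves $\rho$ to $1-\kappa$ and has a different overlap coefficient. It rests on a greedy guarantee that depends on the curvature of the overlap [2, Lemma 3]. For a given network, [3] analyzes the actions by expanding the value of the union of the played and optimal actions in two ways, and [4] follows that argument. The curvature estimate in this expansion applies only to played actions outside the optimal solution, so a case distinction is still needed. Neither [3] nor [4] covers neighbor selection. This leaves the question:

*Can the theorem of [1] be proved, with its constants, from elementary properties of submodularity and the learners' regret bounds alone?*

**Contributions.** We show that it can. The proof has the following properties.

*a) One inequality for all networks.* We subtract a modular function from $f$ before comparing the played and optimal actions. The modular terms of the optimal actions then cancel, with no case distinction. The resulting inequality (Proposition 1) serves all three cases.

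*b) No curvature in the greedy step.* The plain factor $1-1/e$ suffices for neighbor selection (Proposition 2). The overlap is at most a $\kappa$-fraction of the agents' individual values, so the slack between $1-\kappa$ and $\rho$ pays for raising $1-1/e$ to $c$.

*c) No imported results on submodularity.* Every such fact is proved here. The argument holds on every run, and probability enters only to bound the regrets.

The tools themselves are known. The modular decomposition is due to Iyer, Jegelka, and Bilmes [6]; see also [10]. Proposition 2 is the greedy recursion of Nemhauser, Wolsey, and Fisher [9], in the online form of Streeter and Golovin [11]. Averaging a pointwise inequality against the players' regrets is the smoothness method for games [12], [13]. Our contribution is their use in a) and b).

## II. Distributed Coordination and Network Design

We recall the setting of [1], using the notation:

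- $\mathcal V$ is the disjoint union of the finite sets $\mathcal V_i$, and $\mathcal N=\{1,\dots,n\}$;
- $h(v\mid X)\triangleq h(X\cup\{v\})-h(X)$ for a set function $h$;
- $\mathcal O=\{o_i\}_{i\in\mathcal N}$ is an optimal solution of (1);
- $\langle x_t\rangle\triangleq\frac1T\sum_{t=1}^T x_t$ is the average over the horizon $T$.

**Communication constraints.** At time $t$, agent $i$ hears from a set $\mathcal N_{i,t}$ of at most $\alpha_i$ agents among its candidates $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$. We take $\alpha_i=0$ if $\mathcal M_i=\emptyset$. The maxima over $i$ of $\alpha_i$, $|\mathcal M_i|$, and $|\mathcal V_i|$ are denoted by $\bar\alpha$, $\bar M$, and $\bar V$.

**Definition 1 (Non-Decreasing Submodular Function).** A set function $h$ is *non-decreasing and submodular* if $h(v\mid X)\ge h(v\mid Y)\ge0$ for all $v$ and all $X\subseteq Y$.

For such an $h$ and any sets $X,Y$,

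$$h(Y)\le h(X\cup Y)\le h(X)+\sum_{y\in Y}h(y\mid X),\tag{2}$$

as is seen by adding the elements of $Y$ to $X$ one at a time. This is the inequality that we apply twice.

**Definition 2 (2nd-Order Submodular Function).** The function $f$ is *2nd-order submodular* if, for all disjoint $X,Y,Z\subseteq\mathcal V$ and all $v\in\mathcal V$,

$$f(v\mid X)-f(v\mid X\cup Z)\ge f(v\mid X\cup Y)-f(v\mid X\cup Y\cup Z).\tag{3}$$

**Objective function.** As in [1], $f$ satisfies both definitions and $f(\emptyset)=0$. Anaconda normalizes its rewards to $[0,1]$, so we choose units in which $f(v)\le1$ for every $v\in\mathcal V$.

**Definition 3 (Curvature [5]).** The *curvature* of $f\not\equiv0$ is $\kappa\triangleq1-\min_{v:f(v)>0}f(v\mid\mathcal V\setminus\{v\})/f(v)$.

By Definition 1, $\kappa\in[0,1]$ and

$$f(v\mid X)\ge(1-\kappa)f(v)\qquad\text{whenever }v\notin X.\tag{4}$$

## III. The Anaconda Algorithm

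In Anaconda, agent $i$ runs one learner for its action and $\alpha_i$ learners for its neighbors. At time $t$, all learners draw independently from distributions determined by the earlier rounds. We recall the learners (Section III-A), and then state one inequality for each of their two roles (Sections III-B and III-C). The proofs are in the Appendix.

### A. Multi-Armed Bandit Learners

A learner with $K$ arms draws an arm $v_t$ and earns $r_t(v_t)$, where $r_t\in[0,1]^K$. By its *regret* we mean

$$R\triangleq\max\Big\{0,\ \max_v\langle r_t(v)\rangle-\langle r_t(v_t)\rangle\Big\}.$$

If $K=1$, then $R=0$. For $K\ge2$ we use the two published bounds below. Both learners start from equal weights and draw each arm with probability proportional to its weight. For every $\delta\in(0,1)$, each bound holds with probability at least $1-\delta$, even if $r_t$ depends on $v_1,\dots,v_{t-1}$.

- **Multiplicative weights (MWU)** multiplies the weight of every arm $v$ by $e^{\eta r_t(v)}$, where $\eta=\sqrt{8\log K/T}$. By [14, Theorem 2.2 and Corollary 4.2],

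$$R\le\frac{\sqrt{\log K}+\sqrt{\log(1/\delta)}}{\sqrt{2T}}.\tag{5}$$

- **EXP3-IX** multiplies the weight of the drawn arm by $\exp\big(-\eta\,\frac{1-r_t(v_t)}{q_t+\eta/2}\big)$, where $q_t$ is that arm's probability and $\eta=\sqrt{2\log K/(KT)}$. By [15, Theorem 1],

$$R\le2\sqrt{\frac{2K\log K}{T}}+\Big(\sqrt{\frac{2K}{T\log K}}+\frac1T\Big)\log\frac2\delta.\tag{6}$$

The EXP3-IX update in [1] also multiplies all weights by $e^\eta$, which leaves the distribution unchanged.

### B. Action Coordination

Agent $i$ draws $a_{i,t}\in\mathcal V_i$ by MWU. The reward of action $a$ is $f(a\mid\mathcal B_{i,t})$, where $\mathcal B_{i,t}\triangleq\{a_{j,t}\}_{j\in\mathcal N_{i,t}}$. We write $\mathcal A_t\triangleq\{a_{i,t}\}_{i\in\mathcal N}$.

**Definition 4 (Overlap, or Mutual Information [1]).** The *overlap* of agent $i$ with $J\subseteq\mathcal N\setminus\{i\}$ at time $t$ is

$$I_{i,t}(J)\triangleq f(a_{i,t})-f(a_{i,t}\mid\{a_{j,t}\}_{j\in J}).\tag{7}$$

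We summarize a run by the quantities:

- $F\triangleq\langle f(\mathcal A_t)\rangle$, the team's value;
- $S\triangleq\sum_i\langle f(a_{i,t})\rangle$, the sum of the individual values;
- $I\triangleq\sum_i\langle I_{i,t}(\mathcal N_{i,t})\rangle$, the overlap achieved;
- $R_A$, the sum of the regrets of the $n$ action learners.

**Proposition 1 (Action Coordination).** *On every run, however the neighborhoods are chosen,*

$$(1-\kappa)S\le F,\tag{8}$$

$$f(\mathcal O)+I-R_A\le F+\kappa S.\tag{9}$$

### C. Neighbor Selection

Agent $i$ runs $\alpha_i$ copies of EXP3-IX, each with arm set $\mathcal M_i$. Let $J_{i,t}^k$ be the set of agents drawn at time $t$ by the first $k$ copies, so that $J_{i,t}^0=\emptyset$ and $\mathcal N_{i,t}=J_{i,t}^{\alpha_i}$. For copy $k$, the reward of arm $j$ is $I_{i,t}(j\mid J_{i,t}^{k-1})$. We use the notation:

- $\mathcal N_i^\star$ maximizes $\langle I_{i,t}(J)\rangle$ over $J\subseteq\mathcal M_i$ with $|J|\le\alpha_i$, and is the hindsight benchmark of [1, Definition 4];
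- $I^\star\triangleq\sum_i\langle I_{i,t}(\mathcal N_i^\star)\rangle$;
- $R_{i,k}$ is the regret of agent $i$'s copy $k$, and $R_N\triangleq\sum_{i,k}R_{i,k}$.

**Proposition 2 (Neighbor Selection).** *On every run,*

$$(1-1/e)\,I^\star\le I+R_N.\tag{10}$$

## IV. Approximation Guarantee

We state the main theorem of [1] with explicit error terms. Recall that

$$\rho=\frac{1-\kappa}{1+\kappa-\kappa^2},\qquad c=\frac{1-e^{-\kappa}}{\kappa}\quad(c=1\text{ if }\kappa=0).$$

**Theorem 1 (Approximation Performance).** *Every run of Anaconda satisfies the following.*

- *For the **fully centralized** network, $\mathcal N_{i,t}\equiv\mathcal N\setminus\{i\}$,*

$$F\ge\frac{1}{1+\kappa}f(\mathcal O)-R_A.\tag{11}$$

- *For the **fully decentralized** network, $\mathcal N_{i,t}\equiv\emptyset$,*

$$F\ge\rho f(\mathcal O)-R_A.\tag{12}$$

- *For **any network in between**, selected as in Section III-C with $\bar\alpha\ge1$,*

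$$F\ge\rho f(\mathcal O)+\rho c\,I^\star-R_A-R_N.\tag{13}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_A\le\frac{n}{\sqrt{2T}}\Big(\sqrt{\log\bar V}+\sqrt{\log(2n/\delta)}\Big)\tag{14}$$

*and, in the third case, also*

$$R_N\le3\bar\alpha n\sqrt{\bar M/T}\,\Big(\sqrt{\log\bar M}+\log(4\bar\alpha n/\delta)\Big).\tag{15}$$

*Moreover, $\mathbb E[R_A]=\tilde O(n/\sqrt T)$ and $\mathbb E[R_N]=\tilde O\big(\bar\alpha n\sqrt{\bar M/T}\big)$, where $\tilde O$ suppresses logarithmic factors.*

Theorem 1 contains [1, Theorem 1] under either reading of the expectation there:

- *With high probability.* The proof in [1] uses $\mathbb E[f(\mathcal A_t)]$ for the time average $F$, and likewise for the overlap. By (14) and (15), the error is $\tilde O(n/\sqrt T)$ in the first two cases and $(1+\log(2/\delta))\,\tilde O\big(\bar\alpha n\sqrt{\bar M/T}\big)$ in the third. These are the terms $\phi$, $\chi$, and $\psi$ of [1].
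- *In expectation.* Since (11)–(13) hold on every run, they can also be averaged over the algorithm's randomness. The constants and rates are the same, and $\delta$ disappears.

**Remark 1 (A By-Product).** Combining (10) with (18) in the Appendix gives, on every run,

$$F\ge(1-\kappa)\big[f(\mathcal O)+(1-1/e)I^\star\big]-R_A-R_N.$$

The leading factor $1-\kappa$ already appears in [2, Theorem 1]. The coefficient of $I^\star$ there is at most $\kappa(1-\kappa)$, so the one above is larger whenever $\kappa<1-1/e$.

**Remark 2 (Neighbor Selection Alone Does Not Achieve $c$).** The appendix of [1] asserts that $cI^\star-I$ is at most a term that vanishes as $T\to\infty$. This can fail.

Take four agents with one action each, covering the points $\{1,\dots,6\}$, $\{1,2,3\}$, $\{4,5,6\}$, and $\{1,2,4,5\}$, respectively. Each action also covers 18 points of its own. Let $f$ be the number of covered points divided by 24. Like every coverage function, $f$ satisfies Definitions 1 and 2. Here $\kappa=1/4$, so $c\ge1-\kappa/2=7/8$.

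Let $\mathcal M_1=\{2,3,4\}$, $\alpha_1=2$, and $\alpha_i=0$ for $i\ne1$. Then $I^\star=6/24$, attained by $\{2,3\}$. The first copy of EXP3-IX faces the constant rewards $(3,3,4)/24$, so it misses agent 4 in a fraction $24R_{1,1}$ of the rounds. The overlap is at most $6/24$ in those rounds and at most $5/24$ in the others. Hence $I\le5/24+R_{1,1}$, and

$$cI^\star-I\ge1/96-R_{1,1},$$

while $R_{1,1}\to0$ in probability by (6). The factor $c$ in (13) must therefore come from elsewhere. We obtain it from the slack in the action bound.

## V. Conclusion

We proved the approximation theorem for Anaconda from two applications of (2) and the regret bounds of its learners. Removing a modular part from $f$ gives one inequality for all networks. That inequality leaves enough slack for the classical factor $1-1/e$ to replace the curvature-dependent greedy analysis.

**Future work.** We have not determined the best possible coefficient of $I^\star$ in Remark 1.

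## Appendix: Proofs of Propositions 1 and 2 and Theorem 1

### A. Proof of Proposition 1

Let $g(X)\triangleq f(X)-(1-\kappa)\sum_{v\in X}f(v)$. The function $g$ is non-decreasing by (4), and submodular because it differs from $f$ by a modular function. Hence $F-(1-\kappa)S=\langle g(\mathcal A_t)\rangle\ge g(\emptyset)=0$, which is (8).

Applying (2) to $g$ and using $\mathcal B_{i,t}\subseteq\mathcal A_t$, we get

$$g(\mathcal O)\le g(\mathcal A_t)+\sum_i g(o_i\mid\mathcal B_{i,t}).\tag{16}$$

No agent is its own neighbor, so $o_i\notin\mathcal B_{i,t}$. Adding $(1-\kappa)\sum_i f(o_i)$ to both sides of (16) therefore gives

$$f(\mathcal O)\le g(\mathcal A_t)+\sum_i f(o_i\mid\mathcal B_{i,t}).\tag{17}$$

By the definition of regret, the time average of the last sum is at most $\sum_i\langle f(a_{i,t}\mid\mathcal B_{i,t})\rangle+R_A=S-I+R_A$. Thus $f(\mathcal O)\le F-(1-\kappa)S+S-I+R_A$, which is (9). ∎

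### B. Proof of Proposition 2

Agents with $\alpha_i=0$ contribute nothing to (10). Fix any other agent and drop the index $i$, writing $a_t$ for its action. For a candidate $j\notin J$,

$$I_t(j\mid J)=f(a_t\mid\{a_{l,t}\}_{l\in J})-f(a_t\mid\{a_{l,t}\}_{l\in J\cup\{j\}}).$$

This quantity lies in $[0,1]$ by Definition 1, and it is non-increasing in $J$ by (3). So $I_t$ is non-decreasing and submodular, as [1] also observes.

Let $\Delta_k\triangleq\langle I_t(\mathcal N^\star)-I_t(J_t^k)\rangle$. For $1\le k\le\alpha$,

$$\Delta_{k-1}\le\sum_{j\in\mathcal N^\star}\langle I_t(j\mid J_t^{k-1})\rangle\le\alpha\max_{j\in\mathcal M}\langle I_t(j\mid J_t^{k-1})\rangle\le\alpha\,(\Delta_{k-1}-\Delta_k+R_k),$$

where the first step is (2) applied to $I_t$, the second uses $|\mathcal N^\star|\le\alpha$, and the third holds since copy $k$ earns the average reward $\Delta_{k-1}-\Delta_k$. Therefore $\Delta_k\le(1-1/\alpha)\Delta_{k-1}+R_k$. Since $\Delta_0=\langle I_t(\mathcal N^\star)\rangle$ and the $R_k$ are nonnegative, iterating gives $\Delta_\alpha\le\Delta_0/e+\sum_kR_k$. Summing over the agents gives $I^\star-I\le I^\star/e+R_N$, which is (10). ∎

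### C. Proof of Theorem 1

**Fully centralized network.** In the expansion $f(\mathcal A_t)=\sum_i f(a_{i,t}\mid\{a_{j,t}\}_{j<i})$, the $i$-th term lies between $f(a_{i,t}\mid\mathcal B_{i,t})$ and $f(a_{i,t})$. Hence $S-I\le F\le S$, and (9) gives

$$f(\mathcal O)-R_A\le F+(S-I)-(1-\kappa)S\le(1+\kappa)F.$$

This implies (11).

**Fully decentralized network.** For any network, multiplying (9) by $1-\kappa$ and using (8) gives

$$(1-\kappa)\big(f(\mathcal O)+I-R_A\big)\le F.\tag{18}$$

Since $I\ge0$ and $\rho\le1-\kappa$, this implies (12).

**Any network in between.** Since $e^{-\kappa s}\le e^{-s}+1-\kappa$ for $s\in[0,1]$, we have $c=\int_0^1e^{-\kappa s}\,ds\le(1-1/e)+(1-\kappa)$. Also, $I^\star\le\kappa S$ by (4) and (7). Therefore

$$cI^\star\le(1-1/e)I^\star+\kappa(1-\kappa)S\le I+R_N+\kappa F,\tag{19}$$

where the last step uses (10) and (8). Substituting this lower bound on $I$ into (18) gives

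$$(1-\kappa)\big(f(\mathcal O)+cI^\star-R_A-R_N\big)\le(1+\kappa-\kappa^2)F.$$

Since $\rho\le1$, this implies (13).

**Regret terms.** All rewards lie in $[0,1]$. At time $t$, the reward vector of agent $i$'s action learner is determined by $\mathcal N_{i,t}$ and the other agents' actions. That of its $k$-th neighbor learner is determined by $\mathcal A_t$ and $J_{i,t}^{k-1}$. Thus, once the random seeds of all other learners are fixed, a learner's reward vector depends only on its own earlier draws, and (5) and (6) apply.

Use (5) with failure probability $\delta/(2n)$ for each action learner, and (6) with failure probability $\delta/(2\bar\alpha n)$ for each neighbor learner. A union bound gives (14) and (15), because $1/T\le\sqrt{K/T}$ and both $2\sqrt2$ and $\sqrt{2/\log2}+1$ are less than 3. Finally, (5) and (6) hold for every $\delta$, so integrating their right-hand sides over $\delta\in(0,1)$ bounds each learner's expected regret. Summing over the learners gives the stated bounds on $\mathbb E[R_A]$ and $\mathbb E[R_N]$. ∎
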